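\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof of the limit theorem for sequential detection\\ of a change-point in a nonlinear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Ciuperca (2012), the null limit of the weighted CUSUM of nonlinear least squares residuals, for open-end and closed-end monitoring and all weight exponents $0\le\gamma<1/2$. The errors are handled by Skorokhod's embedding and the uniform continuity of one function on a compact set. The regressors are handled by the geometric mean of two elementary bounds. No strong approximation rate, functional central limit theorem or H\'ajek--R\'enyi inequality is needed, and a finite error variance suffices. The original statement requires two repairs, both shown to be necessary: an exponent in the limit is corrected, and the consistency of the estimator, which the original proof takes as known, is listed as a hypothesis.
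\end{abstract}

\section{Introduction}

This note concerns the monitoring of a regression model $Y_i=f(X_i;\beta_i)+\eps_i$. The parameter is fitted on $m$ observations free of change. An alarm is raised when the cumulative sum (CUSUM) of the later residuals crosses a boundary. To calibrate the alarm, one needs the limit law of a weighted supremum over a possibly infinite period.

The framework is due to Chu et al.\ (1996). Horv\'ath et al.\ (2004) found the limit for linear models with an intercept, and Ciuperca (2012, Theorem 3.1) treated nonlinear models. That theorem is our subject. It underlies both tests of her paper; the second one, a bootstrap variant, is not studied here. Formulas and numbers quoted from her paper refer to the arXiv version.

Two methods of proof are in common use; see G\"osmann et al.\ (2020, Remark 2.2). The first, followed by Horv\'ath et al.\ and by Ciuperca, rests on a strong approximation with a polynomial rate, of the type of Koml\'os et al.\ (1976). It needs more than two moments, and is completed by truncating the monitoring period and estimating the tails. The second uses a functional central limit theorem for the middle of the period and two H\'ajek--R\'enyi bounds for its beginning and its end. It appears in the general theories of Kirch and Tadjuidje Kamgaing (2015), Kirch and Weber (2018) and Kirch and Stoehr (2019). More recently, Kutta and Kokoszka (2025) have used Gaussian approximations on growing intervals. With any of these methods, the effect of estimating $\beta$ must also be controlled uniformly in time.

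The proof given here treats the whole period at once, through two observations.
\begin{itemize}
\item Skorokhod's embedding writes the error sums as $W(\tau_k)$, with $W$ a Wiener process and $\tau_k/k\to1$. After weighting, $W$ is uniformly continuous on the entire half-line under small \emph{relative} changes of time. So the law of large numbers for $\tau_k$, with no rate, is enough.
\item The centred sum of the gradients of $f$ over $k$ new observations is $o(m+k)$ by assumption, and $O(\sqrt{k(m+k)})$ by Cauchy--Schwarz. A weighted geometric mean of these bounds has exactly the shape of the boundary.
\end{itemize}
Besides the embedding, we use the strong law, Lindeberg's theorem and textbook properties of $W$. We also prove the $\sqrt m$-rate of the estimator, which Ciuperca quotes, and the continuity of the limit law, which is needed for convergence at every threshold.

Several ingredients are classical. Obtaining invariance principles from the embedding goes back to Skorokhod and Strassen (see Breiman, 1968, Chapter 13), and weighted versions to M\"uller (1968) and O'Reilly (1974). Approximations such as our Lemma~\ref{noise} are known under two moments for much more general weights (Szyszkowicz, 1996, 1997; see Cs\"org\H{o} et al., 2007), so only its short proof is offered as a contribution. Lemma~\ref{ls} is a form of the asymptotic normality theorem of Jennrich (1969), and its use of geometric shells follows an idea of Huber (1967). The linearization of the residuals and the final change of time are those of Horv\'ath et al.\ and Ciuperca. Atoms are excluded by the standard device of isolating one Gaussian coordinate.

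Section 2 sets out the model and Section 3 states the results. Section 4 gives examples showing why the original statement must be repaired. The theorems are proved in Section 5, from three lemmas proved in the Appendix.

\section{Model and notations}

We observe
\[
Y_i=f(X_i;\beta_i)+\eps_i,\qquad 1\le i\le m+T_m,
\]
where $X_i\in\R^p$, and $\beta_i$ lies in a compact set $\Theta\subset\R^q$. The function $f$ is measurable in $x$ and $C^2$ in $\beta$, with gradient $\dot f$ and Hessian $\ddot f$ in $\beta$. For $i\le m$ we have $\beta_i=\beta^0$, an interior point of $\Theta$. The horizon $T_m\in\mathbb N\cup\{\infty\}$ satisfies $T_m/m\to T\in(0,\infty]$. The null hypothesis $H_0$ is that $\beta_i=\beta^0$ for all $i$. Under the alternative $H_1$, the parameter takes another value $\beta^0_m$ for $i>m+k_m^0$.

Let $\hat\beta_m$ be the least squares estimator on the first $m$ observations, and put
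\[
\hat\eps_i=Y_i-f(X_i;\hat\beta_m),\qquad
\hat\sigma_m^2=\frac1{m-q}\sum_{i=1}^m\hat\eps_i^{\,2},\qquad
h_m=\hat\beta_m-\beta^0,\qquad a_i=\dot f(X_i;\beta^0).
\]
We write $\|\cdot\|$ for the Euclidean norm and the associated matrix norm. The assumptions are:
\begin{description}
\item[(A1)] The $\eps_i$ are i.i.d., with mean $0$ and variance $\sigma^2\in(0,\infty)$.
\item[(A2)] For some $L,\rho>0$, the ball $\|\beta-\beta^0\|\le\rho$ lies in the interior of $\Theta$, and $\|\ddot f(x;\beta)\|\le L$ on this ball for all $x$.
\item[(A3)] The sequence $(\eps_i)$ is independent of the sequence $(X_i)$.
\item[(A4)] Almost surely, $n^{-1}\sum_{i\le n}a_i\to A$ and $B_n:=n^{-1}\sum_{i\le n}a_ia_i^\top\to B$, where $A$ and $B$ are nonrandom and $B$ is positive definite.
\item[(C)] $\hat\beta_m\to\beta^0$ in probability.
\end{description}
Assumptions (A1)--(A4) are Ciuperca's, without her moment of order $\nu>2$ and her condition on the averages of $f(X_i;\beta^0)$. The regressors need not be independent or identically distributed. In place of (C), her proof uses the stronger property $h_m=O_\PP(m^{-1/2})$, quoted from Seber and Wild (2003). Section~\ref{exC} shows that (C) cannot be dropped.

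For $0\le\gamma<1/2$, let $w(t)=t^\gamma(1+t)^{1-\gamma}$. The boundary and the test statistic are
\[
g(m,k,\gamma)=\sqrt m\,w(k/m)=\frac{k^\gamma(m+k)^{1-\gamma}}{\sqrt m},
\qquad
Z_\gamma(m)=\frac1{\hat\sigma_m}\sup_{1\le k\le T_m}\frac{\bigl|\sum_{i=m+1}^{m+k}\hat\eps_i\bigr|}{g(m,k,\gamma)} .
\]
For all $k\ge1$,
\begin{equation}\label{g}
g(m,k,\gamma)\ge k/\sqrt m\qquad\text{and}\qquad g(m,k,\gamma)\ge m^{1/2-\gamma}.
\end{equation}
The event $\{\|h_m\|\le\rho\}$ has probability tending to one, and all expansions below are made on it. There, by (A2),
\begin{equation}\label{taylor}
d_i:=f(X_i;\hat\beta_m)-f(X_i;\beta^0)\quad\text{satisfies}\quad |d_i-a_i^\top h_m|\le L\|h_m\|^2\quad\text{for all }i.
\end{equation}
Finally, $D=(A^\top B^{-1}A)^{1/2}$, and $W$ denotes a standard Wiener process. We recall that, almost surely,
\begin{equation}\label{paths}
W(t)/t^\gamma\to0\quad(t\downarrow0),\qquad W(t)/t\to0\quad(t\to\infty).
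\end{equation}

\section{Test by weighted CUSUM}

The main result is the limit law under the null hypothesis.

\begin{theorem}\label{main}
Assume (A1)--(A4), (C) and $H_0$, and let $0\le\gamma<1/2$. For every $c>0$,
\begin{equation}\label{limit}
\lim_{m\to\infty}\PP[Z_\gamma(m)\le c]=\PP[V\le c],
\qquad
V=\sup_{0<y<b}\frac{(1+y-D^2y)^{\gamma-1}\,|W(y)|}{y^\gamma},
\end{equation}
where
\begin{enumerate}
\item[(i)] $b=1/D^2$ (with $1/0=\infty$) if $T_m=\infty$ or $T_m/m\to\infty$;
\item[(ii)] $b=T/(1+D^2T)$ if $T_m/m\to T<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
In Ciuperca's Theorem 3.1, the factor $1+y-D^2y$ has exponent $1$ instead of $\gamma-1$. Her proof reaches the same expression as (\ref{first}) below, and the discrepancy arises only in the last change of variable. The two formulas agree if $D=1$. Otherwise the printed one is false; see Section~\ref{exD}.
\end{remark}

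The behaviour under the alternative, her Theorem 3.2, follows in a few lines. Let $X$ be a generic regressor and $\Delta_m=\E f(X;\beta_m^0)-\E f(X;\beta^0)$. We need only the following consequence of her assumptions (A4) and (A5).
\begin{description}
\item[(A5)] For every sequence of integers $n=n_m$ between $m+k_m^0$ and $m+T_m$,
\[
n^{-1}\sum_{i\le n}[f(X_i;\beta_m^0)-f(X_i;\beta^0)]=\Delta_m+o_\PP(1).
\]
\end{description}
We also spell out two conditions used in her proof: the change does not vanish, and monitoring continues long enough after it.

\begin{theorem}\label{power}
Assume (A1)--(A5), (C) and $H_1$, with $k_m^0=O(m)$, $\liminf|\Delta_m|>0$ and $\liminf(T_m-k_m^0)/m>0$. Then $Z_\gamma(m)\to\infty$ in probability.
\end{theorem}

Since $V$ has a continuous law (Step 4 in Section 5), the two theorems give the test.

\begin{corollary}
Let $\alpha\in(0,1)$ and let $c_\alpha(\gamma)$ be a $(1-\alpha)$ quantile of $V$. The test rejecting when $Z_\gamma(m)\ge c_\alpha(\gamma)$ has asymptotic size $\alpha$ under the conditions of Theorem~\ref{main}, and asymptotic power one under those of Theorem~\ref{power}.
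\end{corollary}

\section{Examples}

This section justifies the two repairs. It is not used in the proofs.

\subsection{The exponent}\label{exD}

The matrix $B-AA^\top$ is a limit of empirical covariance matrices, so it is positive semidefinite. Its quadratic form at $B^{-1}A$ equals $D^2-D^4$, whence $D\le1$. If the model has an additive intercept, then $A$ is a column of $B$ and $D=1$. But for $f(x;\beta)=\beta x$ with i.i.d.\ $\mathcal N(1,1)$ regressors and independent normal errors, all the assumptions hold and $D^2=1/2$.

If $D<1$, then $1+y-D^2y>1$ for $y>0$. The supremum defining $V$ is positive and attained at some $y>0$. Changing the exponent from $\gamma-1$ to $1$ therefore increases it strictly, almost surely, and so changes its law.

The difference can be large. For $\gamma=0$ and any $T$,
\begin{equation}\label{tail}
\PP[V>c]\le2\,\E\,e^{-2c(c+\zeta)}=2e^{-2c^2(1-D^2)},\qquad \zeta\sim\mathcal N(0,D^2).
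\end{equation}
This follows by conditioning on $\zeta$ in (\ref{first}) and using the bound $\PP[W(t)>c+st\text{ for some }t>0]\le e^{-2cs}$ of Doob (1949), which is trivial for $s\le0$. For $\gamma=0$ and $D=0.5741$, Table 5 of Ciuperca (2012) gives the $5\%$ critical value $4.9211$. By (\ref{tail}), $V$ exceeds this value with probability less than $10^{-13}$.

\subsection{The consistency assumption}\label{exC}

Take $\Theta=[-1,2]$, independent standard normal regressors and errors, and
\[
f(x;\beta)=\beta(1-\beta)^2+\beta^2(1-\beta)\sin x .
\]
Both $\beta^0=0$ and $\beta^0=1$ satisfy (A1)--(A4), in their original form too. Both give $Y_i=\eps_i$, and hence the same statistic. The gradients are $1$ and $-\sin x$, so $D=1$ in the first case and $D=0$ in the second.

Let $\gamma=0$ and $T=\infty$. For $D=1$ the claimed limit is finite and at least $|W(1)|$. For $D=0$ it has the lighter tail $2e^{-2c^2}$ by (\ref{tail}), or is infinite if the printed exponent is used. So neither formula can follow from (A1)--(A4) alone.

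\section{Proofs of the Theorems}

Dividing $Y_i$, $f$ and $\eps_i$ by $\sigma$ changes neither $Z_\gamma(m)$ nor $D$. Here and in the Appendix we therefore take $\sigma=1$.

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Step 1: linearization.} Put
\[
S_{m,k}=\sum_{i=m+1}^{m+k}\eps_i,\qquad R_{m,k}=\sum_{i=m+1}^{m+k}(a_i-A),\qquad \zeta_m=\sqrt m\,A^\top h_m .
\]
Since $\hat\eps_i=\eps_i-d_i$, relations (\ref{taylor}) and (\ref{g}) give
\[
\sup_{k\ge1}\frac{\bigl|\sum_{i=m+1}^{m+k}\hat\eps_i-(S_{m,k}-k\zeta_m/\sqrt m)\bigr|}{g(m,k,\gamma)}
\le\sqrt m\,\|h_m\|\left(\sup_{k\ge1}\frac{\|R_{m,k}\|}{k^\gamma(m+k)^{1-\gamma}}+L\|h_m\|\right).
\]
The right side is $o_\PP(1)$ by Lemmas~\ref{design} and~\ref{ls}. Lemma~\ref{ls} also shows that $\hat\sigma_m\to1$ in probability and $\zeta_m\to\mathcal N(0,D^2)$ in law. It is thus enough to find the limit law of
\begin{equation}\label{reduced}
\sup_{1\le k\le T_m}|S_{m,k}-k\zeta_m/\sqrt m|\,/\,g(m,k,\gamma).
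\end{equation}

\emph{Step 2: passage to the limit.} By (A1) and (A3), the walk $(S_{m,k})_{k\ge1}$ is independent of $\zeta_m$. Without changing the law of (\ref{reduced}), we may therefore take $S_{m,k}=W(\tau_k)$ as in Lemma~\ref{noise}, and obtain every $\zeta_m$ by applying its quantile function to a single uniform variable independent of $W$ and $(\tau_k)$. Then $\zeta_m\to\zeta$ almost surely, where $\zeta\sim\mathcal N(0,D^2)$ is independent of $W$.

By Lemma~\ref{noise} and (\ref{g}), replacing $W(\tau_k)$ by $W(k)$ and $\zeta_m$ by $\zeta$ changes (\ref{reduced}) by $o_\PP(1)$. By Brownian scaling, the result has the law of
\[
\sup_{1\le k\le T_m}|\phi(k/m)|,\qquad \phi(t)=\frac{W(t)-t\zeta}{w(t)} .
\]
By (\ref{paths}), $\phi$ extends continuously to the compact interval $[0,\infty]$. Every point of $[0,T]$ is a limit of grid points $k/m$, and $T_m/m\to T$, so these suprema converge almost surely to $\max_{[0,T]}|\phi|$. Hence
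\begin{equation}\label{first}
Z_\gamma(m)\ \xrightarrow{\ \mathcal L\ }\ \sup_{0<t<T}\frac{|W(t)-t\zeta|}{w(t)} .
\end{equation}

\emph{Step 3: change of time.} The map $t\mapsto y=t/(1+D^2t)$ is increasing from $(0,T)$ onto $(0,b)$. The centred Gaussian processes $W(t)-t\zeta$ and $(1+D^2t)W(y)$ have the same law, since both have covariance $s(1+D^2t)$ for $s\le t$. As $(1+t)/(1+D^2t)=1+y-D^2y$, we have
\[
\frac{w(t)}{1+D^2t}=y^\gamma(1+y-D^2y)^{1-\gamma}=:v(y).
\]
So the limit in (\ref{first}) has the law of $\sup_{0<y<b}|W(y)|/v(y)=V$.

\emph{Step 4: no atoms.} It remains to show that $\PP[V=c]=0$ for $c>0$. By symmetry, it suffices to treat the supremum without the absolute value. Write $W(y)=W^\circ(y)+\min(y,1)W(1)$, so that $W^\circ$ is independent of $W(1)$, and let
\[
M(x)=\sup_{0<y<b}\frac{W^\circ(y)+x\min(y,1)}{v(y)} .
\]
By (\ref{paths}), the ratio tends to $0$ as $y\downarrow0$, and also as $y\to\infty$ when $b=\infty$. If $M(x)=c$, the supremum is therefore attained at a finite $y\in(0,b]$, and then $M(x')>c$ for all $x'>x$. Given $W^\circ$, at most one $x$ solves $M(x)=c$. Thus $\PP[M(W(1))=c]=0$.
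\end{proof}

\begin{proof}[Proof of Theorem~\ref{power}]
Choose $\delta>0$ such that $k=k_m^0+\lfloor\delta m\rfloor\le T_m$ for large $m$. Then $g(m,k,\gamma)=O(\sqrt m)$. With the same regressors and errors but no change, the residual sum up to $m+k$ would be $O_\PP(\sqrt m)$, by Theorem~\ref{main}. By (A5) at $n=m+k$ and at $n=m+k_m^0$, the change adds $\lfloor\delta m\rfloor\Delta_m+o_\PP(m)$ to this sum. It does not affect $\hat\sigma_m$, which tends to $1$. Dividing by $g(m,k,\gamma)$ gives the claim.
\end{proof}

\section{Appendix}

We use Skorokhod's embedding in its textbook form (Durrett, 2019, Section 8.1):

\begin{quote}
\emph{If the $\eps_i$ are i.i.d.\ with mean $0$ and variance $1$, there exist a Wiener process $W$ and random times $0=\tau_0\le\tau_1\le\cdots$, with i.i.d.\ increments of mean $1$, such that $(W(\tau_k))_{k\ge1}$ has the law of $(\eps_1+\dots+\eps_k)_{k\ge1}$.}
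\end{quote}

\begin{lemma}\label{noise}
As $m\to\infty$, $\ \sup_{k\ge1}|W(\tau_k)-W(k)|/g(m,k,\gamma)\to0$ in probability.
\end{lemma}

\begin{proof}
For $0<\delta\le1/2$, let
\[
\omega_m(\delta)=\sup_{t>0,\ |r-1|\le\delta}\frac{|W(rmt)-W(mt)|}{\sqrt m\,w(t)} .
\]
By scaling, $\omega_m(\delta)$ has the law of $\omega_1(\delta)$. By (\ref{paths}), the function $(r,t)\mapsto W(rt)/w(t)$, set to $0$ at $t=0$ and $t=\infty$, is continuous on the compact set $[1/2,2]\times[0,\infty]$. It is thus uniformly continuous, and $\omega_1(\delta)\to0$ almost surely as $\delta\to0$.

By the strong law, the set $K_\delta=\{k:|\tau_k/k-1|>\delta\}$ is almost surely finite. It does not depend on $m$. Taking $t=k/m$ and $r=\tau_k/k$ for $k\notin K_\delta$, and using (\ref{g}) for $k\in K_\delta$, we bound the supremum in the lemma by
\[
\omega_m(\delta)+m^{\gamma-1/2}\sum_{k\in K_\delta}|W(\tau_k)-W(k)| .
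\]
Let $m\to\infty$, and then $\delta\to0$.
\end{proof}

\begin{lemma}\label{design}
Under (A4), $\ \sup_{k\ge1}\|R_{m,k}\|/\bigl(k^\gamma(m+k)^{1-\gamma}\bigr)\to0$ almost surely.
\end{lemma}

\begin{proof}
By (A4), almost surely,
\[
e_m:=\sup_{n\ge m}\frac1n\Bigl\|\sum_{i\le n}(a_i-A)\Bigr\|\to0,
\qquad
C^2:=\sup_{n\ge1}\frac1n\sum_{i\le n}\|a_i-A\|^2<\infty .
\]
The triangle inequality gives $\|R_{m,k}\|\le2e_m(m+k)$, and Cauchy--Schwarz gives $\|R_{m,k}\|\le C\sqrt{k(m+k)}$. Raise these bounds to the powers $1-2\gamma>0$ and $2\gamma$, and multiply:
\[
\|R_{m,k}\|\le(2e_m)^{1-2\gamma}\,C^{2\gamma}\,k^\gamma(m+k)^{1-\gamma}.\qedhere
\]
\end{proof}

\begin{lemma}\label{ls}
Under (A1)--(A4) and (C), $\sqrt m\,h_m\to\mathcal N(0,B^{-1})$ in law and $\hat\sigma_m\to1$ in probability.
\end{lemma}

\begin{proof}
For $\|h\|\le\rho$, put
\[
U_m=\frac1m\sum_{i\le m}\eps_ia_i,\qquad G_m(h)=\frac1m\sum_{i\le m}\eps_i\bigl[\dot f(X_i;\beta^0+h)-a_i\bigr].
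\]
The convergence of $\operatorname{tr}B_m$ implies $\max_{i\le m}\|a_i\|^2/m\to0$ almost surely. Lindeberg's theorem therefore applies conditionally on $(X_i)$, and gives $\sqrt m\,U_m\to\mathcal N(0,B)$ in law. By (A2) and (\ref{taylor}), $\dot f(X_i;\hat\beta_m)d_i=a_ia_i^\top h_m+O((1+\|a_i\|)\|h_m\|^2)$ uniformly in $i$. So the normal equations $\sum_{i\le m}\dot f(X_i;\hat\beta_m)(\eps_i-d_i)=0$ read
\begin{equation}\label{normal}
B_mh_m=U_m+G_m(h_m)+O_\PP(\|h_m\|^2).
\end{equation}

To bound $G_m(h_m)$, fix $\eta\in(0,1)$. Take a finite $(\eta\rho/2)$-net $N_0$ in the shell $\{\rho/2\le\|u\|\le\rho\}$, and let $N=\bigcup_{j\ge0}2^{-j}N_0$. Then $\sum_{u\in N}\|u\|^{1/2}<\infty$, and every $h$ with $0<\|h\|\le\rho$ is within $\eta\|h\|$ of some $u\in N$. By (A1)--(A3), $\E\|G_m(u)\|^2\le L^2\|u\|^2/m$. Hence
\[
Q_m:=\sum_{u\in N}\|u\|^{-1/2}\|G_m(u)\|\quad\text{satisfies}\quad \E Q_m=O(m^{-1/2}).
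\]
Comparing $h$ with such a $u$, and using (A2), we get
\[
\|G_m(h)\|\le Q_m\sqrt{2\|h\|}+\eta L\|h\|\,\frac1m\sum_{i\le m}|\eps_i|\qquad\text{for all }\|h\|\le\rho .
\]
At $h=h_m$, the first term is $o_\PP(m^{-1/2})$ by (C). As $\eta$ is arbitrary, $G_m(h_m)=o_\PP(m^{-1/2}+\|h_m\|)$.

Now (\ref{normal}) becomes $h_m=B^{-1}U_m+o_\PP(m^{-1/2}+\|h_m\|)$. This gives first $h_m=O_\PP(m^{-1/2})$, and then the stated limit. Finally, $m^{-1}\sum_{i\le m}d_i^2\to0$ in probability by (\ref{taylor}) and (A4), while $m^{-1}\sum_{i\le m}\eps_i^2\to1$. The triangle inequality in $\R^m$ yields $\hat\sigma_m\to1$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Breiman, L. (1968). \emph{Probability}. Addison-Wesley.

Chu, C.-S.J., Stinchcombe, M., White, H. (1996). Monitoring structural change. \emph{Econometrica} 64, 1045--1065.

Ciuperca, G. (2012). Two tests for sequential detection of a change-point in a nonlinear model. arXiv:1206.2729.

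Cs\"org\H{o}, M., Szyszkowicz, B., Wang, Q. (2007). On weighted approximations in $D[0,1]$ with applications to self-normalized partial sum processes. arXiv:0711.1384.

Doob, J.L. (1949). Heuristic approach to the Kolmogorov--Smirnov theorems. \emph{Ann. Math. Statist.} 20, 393--403.

Durrett, R. (2019). \emph{Probability: Theory and Examples}, 5th ed. Cambridge University Press.

G\"osmann, J., Kley, T., Dette, H. (2020). A new approach for open-end sequential change point monitoring. arXiv:1906.03225.

Horv\'ath, L., Hu\v{s}kov\'a, M., Kokoszka, P., Steinebach, J. (2004). Monitoring changes in linear models. \emph{J. Statist. Plann. Inference} 126, 225--251.

Huber, P.J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proc. Fifth Berkeley Symp.} 1, 221--233.

Jennrich, R.I. (1969). Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.} 40, 633--643.

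Kirch, C., Stoehr, C. (2019). Sequential change point tests based on U-statistics. arXiv:1912.08580.

Kirch, C., Tadjuidje Kamgaing, J. (2015). On the use of estimating functions in monitoring time series for change points. \emph{J. Statist. Plann. Inference} 161, 25--49.

Kirch, C., Weber, S. (2018). Modified sequential change point procedures based on estimating functions. \emph{Electron. J. Statist.} 12, 1579--1613.

Koml\'os, J., Major, P., Tusn\'ady, G. (1976). An approximation of partial sums of independent RV's and the sample DF, II. \emph{Z. Wahrsch. Verw. Gebiete} 34, 33--58.

Kutta, T., Kokoszka, P. (2025). Prokhorov metric convergence of the partial sum process for reconstructed functional data. arXiv:2506.21172.

M\"uller, D.W. (1968). Verteilungs-Invarianzprinzipien f\"ur das starke Gesetz der gro\ss en Zahl. \emph{Z. Wahrsch. Verw. Gebiete} 10, 173--192.

O'Reilly, N.E. (1974). On the weak convergence of empirical processes in sup-norm metrics. \emph{Ann. Probab.} 2, 642--651.

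Seber, G.A.F., Wild, C.J. (2003). \emph{Nonlinear Regression}. Wiley.

Szyszkowicz, B. (1996, 1997). Weighted approximations of partial sum processes in $D[0,\infty)$, I and II. \emph{Studia Sci. Math. Hungar.} 31 and 33.

\endgroup
\end{document}
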